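# Conditioning of semidefinite programs: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a semidefinite program with a strictly complementary, nondegenerate solution, Nayakkankuppam and Overton gave an explicit range of data perturbations for which the solution remains unique, moves by at most a stated amount, and is found by Newton's method at a quadratic rate. This paper gives a short, self-contained proof of their theorem using elementary linear algebra. One induction bounds the total length of the Newton steps, and a sign property of these steps keeps the sum of the primal and dual matrices positive definite. The proof yields the same error bound under weaker restrictions on the perturbation. In particular, the hypothesis involving the smallest positive eigenvalue of the solution is not needed.

**Key words.** semidefinite programming – perturbation theory – Newton's method – strict complementarity

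## 1. Introduction and notation

The purpose of this paper is to simplify the proof of the perturbation theorem of Nayakkankuppam and Overton [10, Theorem 2], keeping all of its conclusions and constants. We exploit the fact that the optimality equations are exactly quadratic, and we follow the single matrix $X+Z$ rather than the individual eigenvalues of the primal and dual matrices $X$ and $Z$. Section 4 compares the two proofs and gives the sources of the ideas used.

Write $\mathcal S^n$ for the real symmetric matrices of order $n$, and put
$$X\bullet Z=\operatorname{trace}(XZ),\qquad X\circ Z=\tfrac12(XZ+ZX).$$
Given $A_1,\dots,A_m\in\mathcal S^n$, let $\mathbf AX=(A_1\bullet X,\dots,A_m\bullet X)$, so that $\mathbf A^Ty=\sum_\ell y_\ell A_\ell$. For $b\in\mathbb R^m$ and $C\in\mathcal S^n$, the semidefinite program (SDP) $[\mathbf A,b,C]$ is the primal–dual pair
$$\min\ C\bullet X\quad\text{s.t.}\quad \mathbf AX=b,\quad X\succeq0, \tag{1}$$
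$$\max\ b^Ty\quad\text{s.t.}\quad \mathbf A^Ty+Z=C,\quad Z\succeq0. \tag{2}$$
A *solution* is a triple $u=(X,y,Z)$ with $X$ optimal for (1) and $(y,Z)$ optimal for (2). Every feasible triple satisfies
$$C\bullet X-b^Ty=X\bullet Z=\|X^{1/2}Z^{1/2}\|_F^2\ge0. \tag{3}$$
If this gap is zero, then the triple is a solution and $XZ=0$. We make two assumptions on the unperturbed program.

**Assumption 1 (strict complementarity).** *There is a feasible triple $u_0=(X_0,y_0,Z_0)$ with $X_0Z_0=0$ and $\operatorname{rank}X_0+\operatorname{rank}Z_0=n$.*

The matrices $X_0$ and $Z_0$ commute. An orthogonal change of basis preserves products, norms and semidefiniteness, so we may take $X_0=\operatorname{Diag}(\lambda)$ and $Z_0=\operatorname{Diag}(\omega)$, where
$$\lambda_i>0=\omega_i\quad(i\le r),\qquad \lambda_i=0<\omega_i\quad(i>r). \tag{4}$$
For $M\in\mathcal S^n$, let $M^{11}$ be the leading $r\times r$ block and $M^{12}$ the $r\times(n-r)$ block to its right.

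**Assumption 2 (nondegeneracy).** *(i) The pairs $(A_\ell^{11},A_\ell^{12})$, $\ell=1,\dots,m$, are linearly independent. (ii) The matrices $A_\ell^{11}$ span $\mathcal S^r$.*

Both assumptions hold in the setting of [10]. That paper also assumes linear independence of the $A_\ell$ and the Slater condition, which makes the gap (3) vanish at a solution. We have no further use for these two conditions.

The equations among the optimality conditions read $F(u)=0$. The map $F$ and its Jacobian $J$, applied to a direction $h=(U,v,W)$, are
$$F(u)=\begin{pmatrix}\mathbf AX-b\\ \mathbf A^Ty+Z-C\\ X\circ Z\end{pmatrix},\qquad
J(u)h=\begin{pmatrix}\mathbf AU\\ \mathbf A^Tv+W\\ Z\circ U+X\circ W\end{pmatrix}. \tag{5}$$
Note that $J(u)$ acts between spaces of equal dimension.

Finally, $\|\cdot\|$ denotes the Euclidean norm of a vector, the Frobenius norm of an element of $\mathcal S^n$, the resulting Euclidean norm of a tuple, and the induced norm of a linear map between such spaces. In [10], symmetric matrices are identified with vectors by an isometry, so the constants defined below are the same as those used there.

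## 2. Perturbation analysis for SDP

Let $[\widetilde{\mathbf A},\tilde b,\widetilde C]=[\mathbf A+\Delta\mathbf A,\,b+\Delta b,\,C+\Delta C]$ be a perturbed SDP, and let $\widetilde F$ and $\widetilde J$ be the corresponding maps (5). Multiplying out gives
$$\widetilde F(u+h)=\widetilde F(u)+\widetilde J(u)h+(0,0,U\circ W),\qquad \|U\circ W\|\le\|U\|\|W\|\le\tfrac12\|h\|^2. \tag{6}$$
The map $\widetilde J(u+h)-\widetilde J(u)$ sends $(U',v',W')$ to $(0,0,W\circ U'+U\circ W')$, whose norm is at most $\|W\|\|U'\|+\|U\|\|W'\|$. By the Cauchy–Schwarz inequality,
$$\|\widetilde J(u+h)-\widetilde J(u)\|\le\|h\|. \tag{7}$$

We need two preliminary lemmas. The first will be applied both to the kernel of $J(u_0)$ and to the Newton steps.

**Lemma 1.** *Let $U,W\in\mathcal S^n$ and $v\in\mathbb R^m$.*

*(a) For any constraint map $\mathbf A$, if $\mathbf AU=0$ and $\mathbf A^Tv+W=0$, then $U\bullet W=0$.*

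*(b) For $X_0,Z_0$ as in (4), if $Z_0\circ U+X_0\circ W=0$, then $U_{ij}W_{ij}\le0$ for all $i,j$.*

*Proof.* In (a), $U\bullet W=-v^T\mathbf AU=0$. In (b), the equation says that
$$(\omega_i+\omega_j)U_{ij}+(\lambda_i+\lambda_j)W_{ij}=0, \tag{8}$$
and the two coefficients are nonnegative and not both zero. □

**Lemma 2.** *Under the Assumptions, $J(u_0)$ is nonsingular. Moreover, with $\beta_0:=\|J(u_0)^{-1}\|$, we have $X_0+Z_0\succeq\beta_0^{-1}I$.*

*Proof.* Let $J(u_0)h=0$. The two parts of Lemma 1 give $U_{ij}W_{ij}=0$ for all $i,j$, so one term of (8) vanishes, and therefore both do. By (4), $W^{11}=0$, $W^{12}=0$, and $U$ vanishes outside $U^{11}$. Since $W=-\sum_\ell v_\ell A_\ell$, Assumption 2(i) gives $v=0$ and $W=0$. Since $A_\ell^{11}\bullet U^{11}=A_\ell\bullet U=0$ for all $\ell$, Assumption 2(ii) gives $U=0$.

Now solve $J(u_0)h=(0,0,e_ie_i^T)$, where $e_i$ is the $i$th coordinate vector. Then $\|h\|\le\beta_0$, and the $(i,i)$ entry of the last component gives
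$$1=\omega_iU_{ii}+\lambda_iW_{ii}\le(\lambda_i+\omega_i)\beta_0.\qquad\square$$

Following [10], let $\beta_1$ be the norm of the restriction of $J(u_0)^{-1}$ to triples whose last component is zero. Put
$$\epsilon_0:=\|\Delta\mathbf A\|\,\|(X_0,y_0)\|+\|(\Delta b,\Delta C)\|,\qquad \theta:=\beta_1\|\Delta\mathbf A\|.$$

**Theorem 1.** *Let $[\mathbf A,b,C]$ satisfy the Assumptions, and suppose that*
$$\theta<1\quad\text{and}\quad \epsilon_0<\frac{2(\sigma-1)(1-\theta)^2}{\sigma^2\beta_0\beta_1}\quad\text{for some }1<\sigma\le2. \tag{9}$$
*Then*

*(i) the perturbed SDP has a solution $\tilde u$ with*
$$\|\tilde u-u_0\|\le\frac{\sigma\beta_1\epsilon_0}{1-\beta_1\|\Delta\mathbf A\|}; \tag{10}$$

*(ii) it has no other solution;*

*(iii) the Newton iterates $u_{k+1}=u_k+h_k$, where $\widetilde J(u_k)h_k=-\widetilde F(u_k)$, are well defined from the starting point $u_0$ and converge quadratically to $\tilde u$.*

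*Proof.* Put
$$s_0=\frac{1-\theta}{\beta_0},\qquad \eta=\frac{\beta_1\epsilon_0}{1-\theta},\qquad d=s_0-\sigma\eta .$$
Condition (9) says that $\sigma^2\eta<2(\sigma-1)s_0$. Using $2(\sigma-1)\le\sigma$ for the first inequality below and expanding $d^2$ for the second, we obtain
$$d>0,\qquad d^2\le s_0^2-2s_0\eta. \tag{11}$$

*The first step.* The triples
$$\big(\widetilde J(u_0)-J(u_0)\big)h=(\Delta\mathbf A\,U,\ \Delta\mathbf A^Tv,\ 0),\qquad
\widetilde F(u_0)=(\Delta\mathbf AX_0-\Delta b,\ \Delta\mathbf A^Ty_0-\Delta C,\ 0)$$
have last component zero, so their images under $J(u_0)^{-1}$ have norms at most $\theta\|h\|$ and $\beta_1\epsilon_0$ respectively. Hence
$$(1-\theta)\|h\|\le\|J(u_0)^{-1}\widetilde J(u_0)h\|\quad\text{for all }h.$$
It follows that $\|\widetilde J(u_0)h\|\ge s_0\|h\|$. Thus $h_0$ is defined, and taking $h=h_0$ gives $\|h_0\|\le\eta$.

*Convergence.* Set $s_{k+1}=s_k-\|h_k\|$. We show by induction that
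$$s_k>0,\qquad \|\widetilde J(u_k)h\|\ge s_k\|h\|\ \text{ for all }h,\qquad s_k^2-2s_k\|h_k\|\ge d^2. \tag{12}$$
The first two inequalities ensure that $h_k$ is defined. The case $k=0$ follows from the first step and (11).

Assume (12) for some $k$. Then $\|h_k\|<s_k/2$, so $s_{k+1}>0$, and (7) gives the second inequality for $k+1$. By (6),
$$s_{k+1}\|h_{k+1}\|\le\|\widetilde F(u_{k+1})\|\le\tfrac12\|h_k\|^2, \tag{13}$$
and therefore
$$s_{k+1}^2-2s_{k+1}\|h_{k+1}\|\ \ge\ (s_k-\|h_k\|)^2-\|h_k\|^2\ =\ s_k^2-2s_k\|h_k\|\ \ge\ d^2.$$
This completes the induction. In particular $s_k\ge d$ for all $k$, that is,
$$\sum_{k\ge0}\|h_k\|\le s_0-d=\sigma\eta. \tag{14}$$
So the iterates converge to a point $\tilde u=(\widetilde X,\tilde y,\widetilde Z)$ satisfying (10). Passing to the limit in (13) and (12) gives $\widetilde F(\tilde u)=0$ and $\|\widetilde J(\tilde u)h\|\ge d\|h\|$ for all $h$. The convergence is quadratic because, by (6) with $u=u_k$ and $h=\tilde u-u_k$,
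$$d\,\|\tilde u-u_{k+1}\|\le\|\widetilde J(u_k)(\tilde u-u_{k+1})\|=\|\widetilde F(u_k)+\widetilde J(u_k)(\tilde u-u_k)\|\le\tfrac12\|\tilde u-u_k\|^2 .$$

*Semidefiniteness.* Every Newton step $h_k=(U,v,W)$ has $U\bullet W\le0$. For $k=0$ this is Lemma 1(b), since the last component of $\widetilde F(u_0)$ vanishes. For $k\ge1$ it is Lemma 1(a) applied to $\widetilde{\mathbf A}$, since the first two components of $\widetilde F(u_k)$ vanish by (6).

Consequently $\|U+W\|\le\|h_k\|$. By (14), the total change in $X+Z$ has norm at most $\sigma\eta<s_0\le1/\beta_0$, and Lemma 2 gives
$$\widetilde X+\widetilde Z\succ0 .$$
Let $q$ be a unit eigenvector of $\widetilde X$ with eigenvalue $\mu\ne0$. From $0=q^T(\widetilde X\circ\widetilde Z)q=\mu\,q^T\widetilde Zq$ we get $q^T\widetilde Zq=0$, and so $\mu=q^T(\widetilde X+\widetilde Z)q>0$. Thus $\widetilde X\succeq0$, and by symmetry $\widetilde Z\succeq0$. The triple $\tilde u$ is therefore feasible, with gap $\operatorname{trace}(\widetilde X\circ\widetilde Z)=0$. This proves (i) and (iii).

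*Uniqueness.* Let $u=(X,y,Z)$ be any solution of the perturbed SDP. Its two optimal values have just been shown to agree. Applying (3) to $(X,\tilde y,\widetilde Z)$ and to $(\widetilde X,y,Z)$ gives $X\widetilde Z=\widetilde XZ=0$, whence
$$\widetilde Z\circ(X-\widetilde X)+\widetilde X\circ(Z-\widetilde Z)=0.$$
As $u$ and $\tilde u$ satisfy the same linear constraints, $\widetilde J(\tilde u)(u-\tilde u)=0$. Since $\widetilde J(\tilde u)$ is nonsingular, $u=\tilde u$. □

The theorem of Nayakkankuppam and Overton is a special case. Let $\delta_0=\min_i(\lambda_i+\omega_i)$, the smallest of the positive eigenvalues of $X_0$ and $Z_0$.

**Corollary 1 ([10], Theorem 2).** *Under the Assumptions, conclusions (i)–(iii) hold whenever*
$$\|\Delta\mathbf A\|\le\frac1{2\beta_1}\quad\text{and}\quad
\epsilon_0<\min\left(\frac{\sigma-1}{2\sigma^2\beta_0\beta_1},\ \frac{\delta_0}{2\sigma\beta_1}\right)\quad\text{for some }1<\sigma\le2. \tag{15}$$

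*Proof.* Here $\theta\le\frac12$, so $2(1-\theta)^2\ge\frac12$ and (9) holds. □

The second term of the minimum in (15) was not used. In fact it always exceeds the first, since $\delta_0\ge1/\beta_0$ by Lemma 2. Taking $\theta=0$ in Theorem 1 also covers the wider range stated for $\Delta\mathbf A=0$ after Corollary 2 of [10], again with no condition involving $\delta_0$.

## 3. Block diagonal SDP and linear programs

As in [10, Section 3], we may replace $\mathcal S^n$ by the space $\mathcal B$ of symmetric matrices with a fixed block diagonal pattern. We then diagonalize $X_0$ and $Z_0$ block by block, and replace the index set $\{1,\dots,r\}$ by $P=\{i:\lambda_i>0\}$. Assumption 2 takes the following form:

(i) the restrictions of the $A_\ell$ to the entries with at least one index in $P$ are linearly independent;

(ii) their restrictions to $P\times P$ span the restriction of $\mathcal B$ to $P\times P$.

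The space $\mathcal B$ is closed under $\circ$ and contains every $e_ie_i^T$. Hence $F$ is well defined, and the proofs of Section 2 apply with only this change of indices. Theorem 1 therefore holds for strictly complementary, nondegenerate block diagonal programs. Linear programming is the case in which every block has order one.

## 4. Concluding remarks

The closest earlier argument is the one in [10], and we know of no other proof of the full theorem with its explicit constants. That argument calls on several substantial results, none of which is assumed here.

- The Kantorovič theorem [8], and a corollary on the Jacobian at the limit, are replaced by the induction (12). It gives existence, the error bound and nonsingularity together.
- The nonsingularity theorem of Alizadeh, Haeberly and Overton [2] is proved in the first paragraph of the proof of Lemma 2.
- Uniqueness is obtained in [10] by combining an unpublished converse of that theorem, due to Haeberly [7], with the uniqueness theorems of [1]. We only observe that the difference of two solutions lies in the kernel of the Jacobian, so nondegeneracy of the perturbed problem never has to be examined.
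- The spectral formula for symmetrized Kronecker products and the perturbation inequality for ordered eigenvalues are not needed.

Working with $X+Z$ also settles a delicate point. The semidefiniteness argument in [10] starts from the fact that $\widetilde X$ and $\widetilde Z$ are within $\delta_0$ of $X_0$ and $Z_0$ in the spectral norm, and then uses complementarity of their eigenvalues. At that stage, however, only $\widetilde X\circ\widetilde Z=0$ is known, and these facts alone are insufficient. For example, let $X_0=\operatorname{Diag}(1,0)$, $Z_0=\operatorname{Diag}(0,1)$ and
$$X=\frac14\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad Z=\frac14\begin{pmatrix}-1&1\\1&1\end{pmatrix}.$$
Then $X\circ Z=0$ and both spectral distances equal $(2+\sqrt2)/4<1=\delta_0$, yet $X$ and $Z$ are indefinite. The example affects only that inference; the theorem is correct, as Corollary 1 shows.

Several of our ingredients are known. The map $F$ and the nonsingularity assertion of Lemma 2 come from [2], and our proof of the latter is a form of the standard argument in a common eigenbasis. The constants and the estimates for the first step come from [10]. Lemma 1(a) is the familiar orthogonality of feasible directions in interior-point methods. The use of complementarity between different optimal pairs to prove uniqueness appears in [1]. That $X\circ Z=0$ and $X+Z\succeq0$ force $X,Z\succeq0$ is known in complementarity theory; see Gowda, Sznajder and Tao [6].

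The induction (12) is a compressed form of the Kantorovič argument, and we claim no new result about Newton's method in general. The quantity $s_k^2-2s_k\|h_k\|$ is the discriminant of the classical scalar majorant $\frac12t^2-s_kt+\|h_k\|$. Related treatments are due to Ortega [11], Pták [12], and Argyros and Ren [3]. What we add is the combination of this induction with the sign property of the Newton steps and the bound $X_0+Z_0\succeq\beta_0^{-1}I$. Together they show that the condition ensuring convergence already ensures semidefiniteness of the limit.

Other work on the sensitivity of SDP addresses different statements. Freund and Jarre [5] prove differentiable dependence of strictly complementary solutions on the data, for sufficiently small perturbations. Ding and Udell [4] derive error and sensitivity bounds from strict complementarity without nondegeneracy; for SDP these are of square-root type. Mohammad-Nezhad and Terlaky [9] use the Kantorovič theorem to bound the movement of points on the central path.
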